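# A Short Proof of Cashman's Representation Theorem for Regret-Free Crossings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cashman shows that a group can safely grow past the point where an open letter stalls only if someone first holds an endorsement in private. His theorem assumes that added names never reduce protection, that any attempted action may fail, that naming another person requires her permission, and that a publisher cannot rely on a permission it has not received. I give a short, self-contained proof. It examines the first action that passes the stalling point and asks whom that action names besides its author. The theorem's bound on public organizing, originally proved by a separate induction, follows as a consequence. No auxiliary lemma or fixed-point theorem is needed.

(JEL D71, D74, D82, D83)

---

An open letter can stop growing while many of its supporters are still silent. Each of them would be safe if the others signed, and none is safe as the next signer. Cashman (2026a) calls this stopping point the *exposure barrier*. His Social Assurance Contract gets past it by gathering signatures in confidence and releasing them at once.

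His main theorem says that, among institutions that name people only with their consent, every safe way past the barrier contains such a step. Safety here is *regret-free*: whatever anyone else does, each person is protected from the moment she is named. The theorem has two parts. A mechanism that responds only to public actions never crosses the barrier. And in any mechanism that does cross, the party making the first crossing already holds a private commitment from everyone else it newly names, and there is at least one such person.

*The author and the others.*—The proof below is organized around the author of the crossing action. She cannot be the only person it carries past the barrier, for then she could have signed the open letter herself. Anyone else it newly names must have given permission, and must have done so privately. That permission must also have arrived, since otherwise the same action could be taken without it. Finally, a mechanism that ignores private commitments would publish the same names if all of them failed, so it cannot cross.

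*Main results.*—Theorem 1 is Cashman's theorem with both parts intact. It assumes a finite population, monotone protection, uncertain follow-through, and his rules on permission and information. I read the information rule as his proof does: when an unreceived permission is removed from a history, no new permission from the same person takes its place. Appendix A shows that some such reading is needed. The proof, in Appendix B, has three short claims. It also shows that one of the commitments comes from a person whom the open letter could never have recruited.

*Related literature.*—The model, the theorem, and the terminology are due to Cashman (2026a, Theorem 4). So are the two ideas on which my proof rests: looking at the first crossing, and comparing histories that the publisher cannot tell apart. What I add is a shorter route from these ideas to the full statement.

The closest argument I know is outlined in the introduction to the December revision of that paper (Cashman 2026b, where the result is Theorem 3). Section II.B compares my proof with both versions. The saving over the original proof is substantial, and the saving over the outline is modest. I have not examined the revision's appendix, so my comparison with that version is limited to the outline.

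The public cascade comes from Granovetter (1978) and Schelling (1978). The contract descends from monetary assurance contracts (Bagnoli and Lipman 1989; Tabarrok 1998) and information escrows (Ayres and Unkovic 2012). The methods are familiar in computer science. Examining the first decisive message is the classical argument against fair contract signing without a third party (Even and Yacobi 1980). Removing events that an agent cannot see is the method of Chandy and Misra (1986), and the step from needing permission to knowing that it was given is an instance of the knowledge of preconditions principle of Moses (2016). The proof invokes no result from these papers.

## I. The Model: Coalitions, Actions, and Safety

What must be specified before we can speak of a crossing? An example comes first, followed by the coalitions and the mechanisms of Cashman (2026a).

### A. A Worked Example

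Four people support a letter that nobody has yet signed. Counting their own, persons 1, 2, 3, and 4 need one, two, four, and four public names. Persons 1 and 2 can sign in turn, and there the letter stops.

Suppose that only person 1 has signed and that person 3 offers to post several names at once. Holding person 2's permission does not help her. She could then publish two new names, but the letter would have only three, and she would be unprotected. She needs the permission of person 4, who is also beyond the barrier. The proof therefore looks directly for a second person beyond the barrier and never counts the names in a post.

### B. Protection and the Cascade

A finite *vanguard* $C_0$ is already public. A finite set $S$ of *supporters*, disjoint from $C_0$, may join it. A *coalition* is a set $C$ with $C_0\subseteq C\subseteq C_0\cup S$. Each person $i$ has a family $\mathcal P_i$ of coalitions that contain and protect her. A coalition is *self-protecting* if it belongs to $\mathcal P_i$ for each of its members $i$. The vanguard is self-protecting.

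**Assumption 1 (Monotone protection).** *If $C\in\mathcal P_i$, then every coalition containing $C$ belongs to $\mathcal P_i$.*

One round of public signing takes $C$ to

$$T(C)=C\cup\{i\in S\setminus C: C\cup\{i\}\in\mathcal P_i\}.$$

The *cascade coalition* is $C^-=T^{|S|}(C_0)$, and $C^+$ is the union of all self-protecting coalitions. Every round that changes the coalition adds a supporter, so $T(C^-)=C^-$. In other words,

$$C^-\cup\{i\}\notin\mathcal P_i\qquad\text{for every } i\in S\setminus C^-. \tag{1}$$

The proof uses no other fact about the cascade.

### C. Mechanisms and Regret-Free Safety

A *mechanism* specifies which actions the supporters and the institution attempt at each date, given past play and possibly random choices. An attempt either *completes* or fails. Each action has one author and names a fixed, possibly empty, subset of $C_0\cup S$. An action that names someone is a *publication*.

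A *history* $h$ is the finite list of actions completed up to some moment of an admissible realization, in order of completion. Its *public coalition* $C_h$ consists of the vanguard and everyone those actions name. I write $ha$ for $h$ followed by the action $a$.

A *permit* is an action by which a supporter authorizes publication of her name. It either names its author or names nobody. These are the two kinds of action available to supporters in Cashman (2026a, Definition 2). A permit that names nobody is a *private commitment*, and it is *still private* at $h$ if its author is outside $C_h$.

**Assumption 2 (Follow-through uncertainty).** *Any subset of the actions attempted at a date may complete while the rest fail.*

**Definition 1.** *A mechanism is* regret-free *if $C_h$ is self-protecting at every history $h$. It is* public-only *if the publications attempted depend on past play only through the publications already completed.*

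This class includes Cashman's public-only mechanisms, in which supporters observe the public coalition and the institution's publications respond only to people naming themselves.

As in his theorem, safety is checked after every completed action. Checking it only at the end of each date would give the same requirement. By Assumption 2, all of a date's remaining attempts may fail, so every $C_h$ is the end-of-date coalition in some realization.

## II. Crossing the Exposure Barrier

This section states the theorem and then compares its proof with the earlier ones.

### A. Representation

Two rules govern the *device* that executes an action, meaning its author or the institution acting through her. The device may newly name someone other than the author only if that person has completed a permit. And it cannot rely on a commitment it has not received: there is a *twin history*, indistinguishable to the device, in which that commitment never completed and the device acts in the same way. Assumption 3 in Appendix A states both rules formally.

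**Theorem 1 (Representation of regret-free crossings; Cashman 2026a).** *Under Assumptions 1–3, consider a regret-free mechanism.*

*(i) If the mechanism is public-only, then $C_0\subseteq C_h\subseteq C^-$ at every history $h$. In particular, when $C^-\subsetneq C^+$, it never reaches $C^+$.*

*(ii) Suppose some realization reaches a coalition not contained in $C^-$. Let $a$ be the first completed action in that realization that names someone outside $C^-$, let $w$ be its author, and let $R$ be the set of people it newly names. Then, before executing $a$, the device has received a still-private commitment from every member of $R\setminus\{w\}$. The set $R\setminus\{w\}$ is nonempty, and indeed contains a person outside $C^-$.*

Part (ii) gives Cashman's *private conditional-release stage*. The author may be an outside administrator, someone already public, or a supporter adding her own name along with others. The proof does not distinguish these cases.

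### B. What the Proof Needs

*The original proof.*—Cashman (2026a) proves the two parts separately, in five claims that draw on three other results of his paper.

For part (i), he bounds each public transition by $T$, applies a lemma that $T$ is monotone, and repeats the induction from his cascade theorem. That whole argument is dropped here, because part (i) follows from part (ii).

For part (ii), he uses the cascade theorem's fixed-point statement about a second operator to show that the crossing names at least two people. He classifies their permissions by his attribution dichotomy lemma, and then separates the cases $w\in R$ and $w\notin R$. Here one comparison with $C^-\cup\{w\}$ replaces the count and the cases. The second operator is never introduced. The classification lemma is not needed either, since a person who has not been named cannot have completed a permit that names her. His twin-history step is kept.

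*The December outline.*—Cashman (2026b) argues that the next signer would be unprotected, that simultaneous posts do not help, and that one post must therefore carry two new names. Since a post has one author, it is made for someone else. Claim 1 below reaches this last conclusion in a single step and also places that other person beyond the barrier.

The revision states as a separate theorem that people who each publish only their own name cannot safely pass $C^-$. In the present model this is immediate from Claim 1. For receipt, the revision assumes directly that an administrator without a person's permission cannot exclude that she gave none. Claim 2 works from the original rule, which removes one action at a time.

**Remark 1 (Each ingredient is needed).** The proof of part (ii) uses regret-freeness, monotone protection, permission, and twin histories, once each. None can be dropped. Let $C_0=\varnothing$ and $S=\{1,2\}$, with each person protected only by $\{1,2\}$, so that $C^-=\varnothing$. Cashman uses this instance for a related tightness remark. Without regret-freeness, person 1 can cross by posting her own name. Without permission, an outsider who has received nothing can post both names. Remark 2 gives a crossing on the same instance that violates only the twin rule.

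For monotone protection, let $C_0=\varnothing$ and $S=\{1,2,3\}$. Suppose persons 1 and 2 are protected by every coalition containing them, and person 3 only by $\{1,3\}$. Then $C^-=\{1,2\}$. Yet person 1 can post her name, and person 3 can post hers once she has seen it, without anyone being unprotected.

## III. Discussion

The theorem joins two independent facts. The first concerns protection: under monotone protection, a regret-free crossing must carry someone other than its author past the barrier. The second concerns information: under the permission and twin rules, newly naming someone else requires holding her private commitment. Neither fact uses the other's assumptions.

Because the proof uses only property (1) of the cascade coalition, part (ii) also holds with $C^-$ replaced by any coalition $K$ satisfying $T(K)=K$. If public signing resumes after a release and stalls again, the next crossing again requires a commitment from someone beyond the new barrier. Cashman's results on positive risk tolerance, leaks, and the incentive to sign are separate from this theorem, and I do not revisit them.

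# Appendix

## A. The General Environment

A device's *record* at a history $h$ consists of the public history, which determines $C_h$, and the actions in $h$ that the device has received. If the device has several components, their receipts are pooled.

**Assumption 3 (Permission and twin histories).** *Let $ha$ be a history, and consider the device that executes $a$.*

*(i) Every person whom $a$ newly names, other than its author, has completed a permit in $h$.*

*(ii) Suppose $h$ contains a private commitment $p$ by person $j$ that the device has not received. Then there is a history $h'a$ such that the device has the same record at $h'$ as at $h$, and $h'$ contains neither $p$ nor any permit by $j$ that is absent from $h$.*

These are the parts of clauses (iv) and (iii), respectively, of Cashman's environment E1 that the proof uses.

**Remark 2 (The meaning of a twin).** Cashman's wording says that the unreceived action never completes in the twin. It does not say explicitly that no other permit replaces it. His proof relies on this, because it infers a violation of permission from the absence of that one action. The proviso is automatic if each person has only one possible permit. Clause (ii) is vacuous if every commitment is addressed to the executing device.

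When commitments can go elsewhere, the proviso matters. In the two-person instance of Remark 1, let person 1 attempt two distinct private commitments, both addressed to a go-between. If at least one arrives, the go-between sends person 2 a fixed signal, and on receiving it person 2 posts both names. This mechanism is regret-free and respects permission. For each of the two commitments, some history without it looks the same to person 2. Yet she crosses the barrier having received neither. To exclude the example, one must either read twins as in clause (ii) or count the go-between as part of the device, in which case clause (ii) holds vacuously.

## B. Proofs

PROOF OF THEOREM 1:

I prove part (ii) first. Let $h$ be the history just before $a$. Then $C_h\subseteq C^-$, while $C_{ha}=C_h\cup R\not\subseteq C^-$.

*Claim 1 (someone besides the author crosses).* Suppose $C_{ha}\subseteq C^-\cup\{w\}$. Then $w\in C_{ha}\setminus C^-$. Regret-freeness gives $C_{ha}\in\mathcal P_w$, so Assumption 1 gives $C^-\cup\{w\}\in\mathcal P_w$, contrary to (1). Hence $R$ contains a person outside $C^-\cup\{w\}$.

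*Claim 2 (custody).* Fix $j\in R\setminus\{w\}$. Among all $g$ such that $ga$ is a history and the device has the same record at $g$ as at $h$, choose one with the fewest permits by $j$. Since $j\notin C_h=C_g$, Assumption 3(i) puts a permit by $j$ in $g$, and that permit is a private commitment. The device has received it, for otherwise Assumption 3(ii) would give a twin with fewer permits by $j$. The records agree, so the device has also received it at $h$, where it is still private. Claims 1 and 2 prove part (ii).

*Claim 3 (public-only mechanisms).* Suppose a public-only mechanism leaves $C^-$ in some realization. Replay that realization with the same random choices, letting every private commitment fail and every publication complete or fail as before, as Assumption 2 allows. Attempted publications depend only on earlier publications, so the same publications occur. The replay thus leaves $C^-$ with no completed private commitment, contrary to part (ii). This proves part (i). ∎
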